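\documentclass[smallextended]{svjour3}
\smartqed
\usepackage{amssymb,amsmath}

\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}
\newtheorem{exam}{Example}
\newcommand{\RR}{\mathbb R}
\newcommand{\EE}{\mathbb E}
\newcommand{\Sph}{\mathbb S}
\newcommand{\diam}{\operatorname{diam}}
\newcommand{\Vol}{\operatorname{vol}}

\begin{document}
\title{The Chebyshev Radius of an Intersection of Balls under Contraction of the Centers}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{The Chebyshev Radius under Contraction of the Centers}
\institute{}
\maketitle

\begin{abstract}
When the centers of $p$ balls in $\RR^n$ are moved closer to each other, Beck's upper bound on the Chebyshev radius of their intersection cannot decrease. The radius itself can, and we determine by how much. The diameter of the new intersection is always at least the Chebyshev radius of the old one. Hence the radius and the diameter are at worst halved. The factor $1/2$ is best possible whenever $p>n\ge2$. The proof combines Lagrangian duality with the Borsuk--Ulam theorem. As an extension, we prove a Kneser--Poulsen type inequality for every intrinsic volume: under an arbitrary contraction, and for arbitrary radii, the $k$-th intrinsic volume of the intersection keeps at least a fraction $c^k$ of its value, where $c>0$ is an absolute constant.
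\end{abstract}

\section{Introduction}
We consider the smallest ball enclosing an intersection of balls:
\[
{\rm (CC)}~~\min_{z\in\RR^n}\max_{x\in\Omega}\|x-z\|^2,\qquad
\Omega=\bigcap_{i=1}^pB(a_i,r_i),
\]
where $B(a,r)=\{x\in\RR^n:\|x-a\|\le r\}$. The optimal value is $v({\rm CC})=R(\Omega)^2$, where $R(\Omega)$ is called the Chebyshev radius. We assume throughout that ${\rm int}(\Omega)\ne\emptyset$, since otherwise $\Omega$ has at most one point.

The inner maximization is a uniform quadratic optimization problem. By dualizing it, Beck \cite{Be07,Be09} obtained a convex relaxation of (CC) that is tight for $p\le n$. With $\Delta$ the unit simplex of $\RR^p$, it can be written as
\begin{equation}
{\rm (DCC)}~~\min_{\lambda\in\Delta}~\sum_{i}\lambda_ir_i^2-\frac12\sum_{i,j}\lambda_i\lambda_j\|a_i-a_j\|^2.\label{dcc}
\end{equation}
For general $p$, Wang and Xia \cite{WX} proved that
\begin{equation}
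v({\rm DCC})\ge v({\rm CC})\ge\left(\frac{1-\gamma}{\sqrt2+\gamma}\right)^2v({\rm DCC}),\qquad
\gamma=\min_x\max_i\frac{\|x-a_i\|}{r_i}.\label{wx}
\end{equation}
Later, Xia, Yang and Wang \cite{XYW} showed that (CC) is NP-hard.

The relaxation (\ref{dcc}) depends on the centers only through their mutual distances, and it does so monotonically. Suppose that $a'_1,\ldots,a'_p\in\RR^n$ form a \emph{contraction} of the centers, that is,
\begin{equation}
\|a'_i-a'_j\|\le\|a_i-a_j\|,\quad i,j=1,\ldots,p.\label{con}
\end{equation}
Keep the radii, and mark with a prime every object built from the new centers. Then $v({\rm DCC}')\ge v({\rm DCC})$. This suggests a question about the original problem.
\begin{quote}
\emph{By what factor can a contraction of the centers reduce $v({\rm CC})$?}
\end{quote}
Applying (\ref{wx}) to $\Omega'$ gives a lower bound on $v({\rm CC}')/v({\rm CC})$, but this bound tends to zero as $\gamma'\to1$. No improvement of (\ref{wx}) avoids the degeneration, because the gap of the relaxation is unbounded (see Remark \ref{rem}).

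The closest earlier work is by Bezdek, L\'angi, Nasz\'odi and Papez \cite[Section 8]{BLNP}. They showed that the inradius of an intersection of unit balls is monotone under contraction. They also gave planar examples in which the Chebyshev radius, the diameter and the minimal width decrease. We know of no earlier bound on the decrease that is independent of the data.

For the volume, the Kneser--Poulsen conjecture for intersections asserts that $\Vol(\Omega')\ge\Vol(\Omega)$. It is known for $p\le n+1$ \cite{Gr}, for continuous contractions \cite{Cs}, for $n=2$ or $p\le n+3$ \cite{BC}, and very recently for $p\le n+5$ \cite{WP,ABPR}. Extending a conjecture of Alexander \cite{Al}, Bezdek and Nasz\'odi \cite{BN} asked about the other intrinsic volumes $V_k$ of an intersection of congruent balls; see also \cite[Problem 2.22]{BLN}. The positive results in \cite{BN,Bz} need exponentially many balls and a uniform contraction, in which every new distance is at most every old distance.

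Our results hold for all contractions, all radii and all $n$ and $p$. They fall into three parts.

\textbf{(i)} We answer the above question (see Section 3). We prove
\begin{equation}
\diam(\Omega')\ge R(\Omega),\label{main}
\end{equation}
which implies
\begin{equation}
v({\rm CC}')\ge\frac14\,v({\rm CC}),\qquad \diam(\Omega')\ge\frac12\diam(\Omega).\label{quarter}
\end{equation}
All three inequalities are sharp whenever $p>n\ge2$. So the best constant for (CC) falls from $1$ to $1/4$ with the first ball beyond Beck's range $p\le n$, and further balls do not lower it.

\textbf{(ii)} We show that small widths are not reduced at all (also in Section 3). In particular, the minimal width of $\Omega$ cannot decrease if it is at most $R(\Omega)$. This statement and (\ref{main}) are the two extreme cases of a single min-max inequality.

\textbf{(iii)} We extend the comparison to the intrinsic volumes (see Section 4). There is an absolute constant $c>0$ such that
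\[
V_k(\Omega')\ge c^k\,V_k(\Omega),\quad k=1,\ldots,n.
\]
The exponential dependence on $k$ is necessary, since the ratio can approach $2^{-k}$ for every $k\le n/2$. We do not determine the best $c$.

Throughout the paper, (\ref{con}) is in force, $v(\cdot)$ is the optimal value of a problem, $e_1,\ldots,e_n$ is the standard basis and $\Sph$ is the unit sphere of $\RR^n$. The support function of a compact set $A$ is $h_A(u)=\max_{x\in A}u^Tx$. We write $h=h_\Omega$ and $w(u)=h(u)+h(-u)$, and define $h'$ and $w'$ from $\Omega'$ in the same way. The maximum and the minimum of $w$ on $\Sph$ are the diameter and the minimal width of $\Omega$. The unit ball of $\RR^j$ is $B^j$, and $\kappa_j$ is its volume. Finally, $G$ is a standard Gaussian vector in $\RR^n$, and $\Gamma_j$ is a $j\times n$ matrix with independent standard Gaussian entries.

\section{Aggregated Balls and Their Behavior under Contraction}
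In this section, we view the Lagrangian combinations of the constraints as balls. The first subsection collects known facts. The second compares pairs of such balls before and after the contraction.

\subsection{Beck's Relaxation}
For $\lambda\in\Delta$, let $a(\lambda)=\sum_i\lambda_ia_i$ and let $\rho(\lambda)^2$ be the objective function of (\ref{dcc}). Expanding the squares gives
\begin{equation}
\sum_i\lambda_i\left(r_i^2-\|x-a_i\|^2\right)=\rho(\lambda)^2-\|x-a(\lambda)\|^2.\label{agg}
\end{equation}
Thus the \emph{aggregated ball} $B_\lambda=B(a(\lambda),\rho(\lambda))$ contains $\Omega$. Together with (\ref{con}), this yields
\begin{equation}
\rho'(\lambda)\ge\rho(\lambda)\ge R(\Omega),\quad\lambda\in\Delta.\label{rho}
\end{equation}
By (\ref{agg}) and the minimax theorem, any family of balls satisfies
\begin{equation}
v({\rm DCC})=\max_x\min_i\left(r_i^2-\|x-a_i\|^2\right).\label{mm}
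\end{equation}
Hence balls with a common point still have one after a contraction, which is Kirszbraun's theorem \cite{Ki}. In our setting $v({\rm DCC}')\ge R(\Omega)^2>0$, so the Slater condition holds for $\Omega'$.

If $p\le n$, the points $a'_i$ lie in a hyperplane, with unit normal $e$, say. The maximizer $z$ of the primed version of (\ref{mm}) lies in this hyperplane, and so $z\pm\sqrt{v({\rm DCC}')}\,e\in\Omega'$. This recovers Beck's tightness result and gives
\begin{equation}
v({\rm CC}')=v({\rm DCC}')\ge v({\rm DCC})\ge v({\rm CC})\quad{\rm if}~p\le n.\label{easy}
\end{equation}

For $u\ne0$, let $x$ maximize $u^Tx$ over $\Omega'$. By the Slater condition, there are multipliers $\nu_i\ge0$ with
\begin{equation}
u=\sum_i\nu_i(x-a'_i),\qquad\nu_i\left(r_i^2-\|x-a'_i\|^2\right)=0~~{\rm for~all}~i.\label{kkt}
\end{equation}
Put $\lambda=\nu/\sum_i\nu_i$. Then $x-a'(\lambda)$ is a positive multiple of $u$, and its norm is $\rho'(\lambda)$ by (\ref{agg}). Therefore, for every $u\in\Sph$ there is a $\lambda\in\Delta$ with
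\begin{equation}
h'(u)=u^Ta'(\lambda)+\rho'(\lambda).\label{supp}
\end{equation}

\subsection{The Overlap of Two Aggregated Balls}
The aggregated centers need not move closer to each other under (\ref{con}). We control instead the \emph{overlap}
\[
\omega(\lambda,\mu)=\rho(\lambda)+\rho(\mu)-\|a(\lambda)-a(\mu)\|,\quad\lambda,\mu\in\Delta.
\]
\begin{lem}\label{two}
If $\omega'(\lambda,\mu)<R(\Omega)$, then $\omega(\lambda,\mu)\le\omega'(\lambda,\mu)$ and $a(\lambda)\ne a(\mu)$.
\end{lem}
\begin{proof}
Write $\rho_1=\rho(\lambda)$, $\rho_2=\rho(\mu)$ and $d=\|a(\lambda)-a(\mu)\|$. Using (\ref{agg}) twice, we get
\[
\rho_1^2+\rho_2^2-d^2=\sum_{i,j}\lambda_i\mu_j\left(r_i^2+r_j^2-\|a_i-a_j\|^2\right).
\]
So this quantity does not decrease under the contraction. Let $t=\omega'(\lambda,\mu)$, which means $d'=\rho'_1+\rho'_2-t$. By (\ref{rho}), $\rho'_l\ge\rho_l>t$ for $l=1,2$. It follows that
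\begin{align*}
\rho_1^2+\rho_2^2-d^2&\le(\rho'_1)^2+(\rho'_2)^2-(d')^2=t^2-2(\rho'_1-t)(\rho'_2-t)\\
&\le t^2-2(\rho_1-t)(\rho_2-t)=\rho_1^2+\rho_2^2-(\rho_1+\rho_2-t)^2.
\end{align*}
Hence $d\ge\rho_1+\rho_2-t>0$, which proves both claims.\qed
\end{proof}

\section{A Sharp Bound for the Chebyshev Radius}
In this section, we prove (\ref{main}) and show that it cannot be improved. If $\Omega'$ is thin in some direction, then two aggregated balls certify this fact. By Lemma \ref{two}, the same multipliers certify that $\Omega$ is thin in some direction, possibly a different one. We choose the multipliers continuously, so that the correspondence between the two directions is an odd continuous map.

\begin{thm}\label{thm1}
Let $E$ and $F$ be linear subspaces of $\RR^n$ with $\dim E+\dim F>n$. Then
\begin{equation}
\max_{u\in E\cap\Sph}w'(u)\ge\min\left\{R(\Omega),\ \min_{y\in F\cap\Sph}w(y)\right\}.\label{ef}
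\end{equation}
In particular, (\ref{main}) and (\ref{quarter}) hold.
\end{thm}
\begin{proof}
Let $t$ be the right-hand side of (\ref{ef}) and let $U=E\cap\Sph$. Suppose, to the contrary, that $w'<t$ on $U$. The continuous function
\[
\beta(u)=h'(u)+\frac{t-w'(u)}2,\quad u\in U,
\]
satisfies $\beta(u)>h'(u)$ and $\beta(u)+\beta(-u)=t$. By (\ref{supp}), the relatively open sets
\[
U_\lambda=\{u\in U:~u^Ta'(\lambda)+\rho'(\lambda)<\beta(u)\},\quad\lambda\in\Delta,
\]
cover the compact set $U$. As in Browder's selection theorem \cite{Br}, take a finite subcover $U_{\lambda^1},\ldots,U_{\lambda^N}$ and a subordinate continuous partition of unity $\chi_1,\ldots,\chi_N$, and define
\[
\lambda(u)=\sum_{l=1}^N\chi_l(u)\lambda^l\in\Delta.
\]
The left-hand side of (\ref{agg}) is linear in $\lambda$. Hence every point of $B'_{\lambda(u)}$ belongs to some $B'_{\lambda^l}$ with $\chi_l(u)>0$. Each of these balls lies in the open halfspace $\{x:u^Tx<\beta(u)\}$. Consequently,
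\begin{equation}
u^Ta'(\lambda(u))+\rho'(\lambda(u))<\beta(u),\quad u\in U.\label{sel}
\end{equation}
Adding (\ref{sel}) for $u$ and for $-u$ and using the Cauchy--Schwarz inequality, we obtain
\[
\omega'(\lambda(u),\lambda(-u))<t\le R(\Omega).
\]
By Lemma \ref{two}, we have $\omega(\lambda(u),\lambda(-u))<t$, and the map
\[
\Phi(u)=\frac{a(\lambda(-u))-a(\lambda(u))}{\|a(\lambda(-u))-a(\lambda(u))\|}
\]
is well defined on $U$. It is continuous and odd. Since $\Omega\subseteq B_{\lambda(u)}\cap B_{\lambda(-u)}$, the unit vector $y=\Phi(u)$ satisfies
\begin{align*}
w(y)&\le y^Ta(\lambda(u))+\rho(\lambda(u))-y^Ta(\lambda(-u))+\rho(\lambda(-u))\\
&=\omega(\lambda(u),\lambda(-u))<t.
\end{align*}
By the definition of $t$, we conclude that $\Phi(u)\notin F$. So the orthogonal projection of $\Phi$ onto $F^\perp$ is an odd continuous map without zeros. It maps the unit sphere of $E$ into a space of dimension $n-\dim F<\dim E$. This contradicts the Borsuk--Ulam theorem and proves (\ref{ef}).

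Now let $E=\RR^n$ and let $F$ be the line parallel to a diameter of $\Omega$. Since $\diam(\Omega)\ge R(\Omega)$, inequality (\ref{ef}) becomes (\ref{main}). Finally, (\ref{quarter}) follows from the chain $2R(\Omega')\ge\diam(\Omega')\ge R(\Omega)\ge\frac12\diam(\Omega)$.\qed
\end{proof}

The next example shows that $n+1$ balls and a continuous contraction suffice to approach these constants. The parameter $k$ will also serve in Section 4.

\begin{exam}\label{ex}
Let $1\le k\le n/2$, $q=n-2k$ and $L>1$. We take $q+1$ fixed centers. If $q\ge1$, they are the vertices of a regular simplex with center $0$ and circumradius $L$ in ${\rm span}\{e_{2k+1},\ldots,e_n\}$. If $q=0$, the only fixed center is $0$. We add the $2k$ moving centers
\[
L\left(\pm\cos\theta\,e_{k+j}+\sin\theta\,e_j\right),\quad j=1,\ldots,k.
\]
The ball with center $a$ gets the radius $\sqrt{\|a\|^2+1}$, which does not depend on $\theta$. Its constraint reads
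\begin{equation}
\|x\|^2-2a^Tx\le1.\label{exc}
\end{equation}
There are $n+1$ balls, and they are congruent if $q\ge1$.

Let $\Omega$ correspond to $\theta=0$ and $\Omega'$ to $\theta=L^{-1/2}$. The only distances that depend on $\theta$ are those within the $k$ pairs, which equal $2L\cos\theta$. So (\ref{con}) holds.

Averaging (\ref{exc}) over the fixed centers gives $\|x\|\le1$ on both sets. Moreover, $\Omega$ contains the unit ball $B^k$ of ${\rm span}\{e_1,\ldots,e_k\}$. Thus $R(\Omega)=1$, $\diam(\Omega)=2$ and $V_k(\Omega)\ge\kappa_k$.

For $x\in\Omega'$, (\ref{exc}) implies $-(a/L)^Tx\le1/(2L)$ for every fixed center $a$, and
\[
|x_{k+j}|\cos\theta\le x_j\sin\theta+\frac1{2L},\quad j=1,\ldots,k.
\]
Hence $x_j\ge-O(L^{-1/2})$ for $j\le k$ and $|x_j|=O(L^{-1/2})$ for $j>k$. For large $L$, the set $\Omega'$ therefore lies in any prescribed neighborhood of $\{x\in B^k:x\ge0\}$, and
\[
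\limsup_{L\to\infty}\frac{V_k(\Omega')}{V_k(\Omega)}\le2^{-k}.
\]
For $k=1$, the set $\{x\in B^k:x\ge0\}$ is a segment of length one. In view of Theorem \ref{thm1}, we get $\diam(\Omega')\to1$ and $v({\rm CC}')\to1/4$.
\end{exam}

We can now answer the question of the introduction for every $n$ and $p$.

\begin{cor}
The largest constant $C(n,p)$ such that $v({\rm CC}')\ge C(n,p)\,v({\rm CC})$ for all contractions of $p$ balls in $\RR^n$ is
\[
C(n,p)=\left\{\begin{array}{ll}1,&{\rm if}~n=1~{\rm or}~p\le n,\\ 1/4,&{\rm otherwise}.\end{array}\right.
\]
For $n\ge3$, the constant is the same if only congruent balls are allowed.
\end{cor}
\begin{proof}
Clearly $C(n,p)\le1$. For $p\le n$, use (\ref{easy}). For $n=1$, the set $\Omega$ is an interval of length $\min_{i,j}(r_i+r_j-|a_i-a_j|)$, and this length is monotone. In the remaining cases, use Theorem \ref{thm1} and Example \ref{ex} with $k=1$, repeating a ball if $p>n+1$.\qed
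\end{proof}

Taking $F=\RR^n$ and letting $E$ be any line in Theorem \ref{thm1} gives the other extreme case. It shows that the decrease of the minimal width found in \cite{BLNP} can occur only when this width exceeds the Chebyshev radius.

\begin{cor}
The minimal width of $\Omega'$ is at least the smaller of $R(\Omega)$ and the minimal width of $\Omega$.
\end{cor}

\begin{remark}\label{rem}
Theorem \ref{thm1} fails if the new balls are placed in a space of smaller dimension. For $k=1$ and $\theta=0$, the centers in Example \ref{ex} lie in the hyperplane $e_1^\perp$. Regarding them as centers of balls in $\RR^{n-1}$ changes no distance and leaves $v({\rm DCC})=1$. But the intersection in $\RR^{n-1}$ shrinks to a point as $L\to\infty$. So a proof of (\ref{quarter}) has to use the dimension, which (\ref{dcc}) ignores. The same instance shows that the gap of (DCC) is unbounded.
\end{remark}

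\section{Extension to the Intrinsic Volumes}
Recall that the intrinsic volumes of a compact convex set $A\subset\RR^n$ are defined by the Steiner formula
\[
\Vol(A+\varepsilon B^n)=\sum_{k=0}^n\kappa_{n-k}\varepsilon^{n-k}V_k(A).
\]
Up to normalization, $V_1$, $V_{n-1}$ and $V_n$ are the mean width, the surface area and the volume. The map $\Phi$ of Section 3 carries no metric information, so it cannot compare such averages. In this section, we construct a second map from the multipliers, and this one almost preserves inner products. It leads to our second main result.

\begin{thm}\label{thm2}
There is an absolute constant $c>0$ such that
\[
V_k(\Omega')\ge c^k\,V_k(\Omega),\quad k=1,\ldots,n.
\]
\end{thm}
The proof gives $c=10^{-8}$, and the factor $1/108$ for $k=1$. We have not tried to optimize these numbers. By Example \ref{ex}, no $c>1/2$ is admissible.

\subsection{A Nearly Isometric Map}
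We first normalize the data. After a translation and a scaling, the smallest ball containing $\Omega$ is $B^n$. The optimality condition of (CC) says that $0$ is a convex combination of points $x\in\Omega$ with $\|x\|=1$. Averaging $\|x-a_i\|^2\le r_i^2$ over these points gives the first inequality in
\begin{equation}
r_i^2-\|a_i\|^2\ge1,\qquad\delta_i:=\|a_i\|^2-\|a'_i\|^2\ge0.\label{norm}
\end{equation}
For the second, note that the balls $B(a_i,\|a_i\|)$ have a common point. By Kirszbraun's theorem, so do the balls $B(a'_i,\|a_i\|)$. We translate the new centers so that this point is $0$.

Next, we add a ball with $a_0=a'_0=0$ and $r_0=1$ to both families. This preserves (\ref{con}) and (\ref{norm}), leaves $\Omega$ unchanged and can only shrink $\Omega'$. Since $V_k$ is monotone under inclusion, it suffices to treat the enlarged families. So in the rest of this section, (\ref{norm}) holds, $R(\Omega)=1$, and both $\Omega$ and $\Omega'$ lie in $B^n$ and contain $0$.

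\begin{lem}\label{iso}
There is an odd Borel map $\Psi:\RR^n\to\RR^n$ such that, for all $u,\widetilde u\in\RR^n$,
\[
w(\Psi(u))\le4w'(u),\qquad
\left|\Psi(u)^T\Psi(\widetilde u)-u^T\widetilde u\right|\le4w'(u)w'(\widetilde u).
\]
\end{lem}
\begin{proof}
For $u\ne0$, the maximizer $x$ in (\ref{kkt}) is unique and continuous in $u$, since $\Omega'$ is strictly convex. Let $\nu$ be the multiplier vector of least norm, which is a Borel function of $u$. For $u=0$, take $x=0$ and $\nu=0$. Define
\[
P(u)=-\sum_i\nu_ia_i,\quad m=\sum_i\nu_i,\quad\delta=\sum_i\nu_i\delta_i,\quad b=\sum_i\nu_i\left(r_i^2-\|a_i\|^2\right).
\]
By (\ref{norm}), $b\ge m\ge0$ and $\delta\ge0$. By (\ref{kkt}), we have $-\sum_i\nu_ia'_i=u-mx$ and
\[
b+\delta=\sum_i\nu_i\left(r_i^2-\|a'_i\|^2\right)=\sum_i\nu_i\left(\|x\|^2-2x^Ta'_i\right)=2h'(u)-m\|x\|^2.
\]
It follows that
\begin{equation}
m\le b\le2h'(u)\le2w'(u),\qquad\frac{\delta+m\|x\|^2}2\le h'(u)-\frac m2.\label{mb}
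\end{equation}
Every $y\in\Omega$ satisfies $-2a_i^Ty\le r_i^2-\|a_i\|^2$ for all $i$. Hence
\begin{equation}
h(P(u))\le b/2\le h'(u).\label{hp}
\end{equation}

Let $\widetilde x,\widetilde\nu,\widetilde m,\widetilde\delta$ be the quantities belonging to $\widetilde u$. Condition (\ref{con}) can be written as $a_i^Ta_j\le(a'_i)^Ta'_j+(\delta_i+\delta_j)/2$. We multiply it by $\nu_i\widetilde\nu_j$ and sum over $i$ and $j$. Then we use $-x^T\widetilde u\le h'(-\widetilde u)$, $-\widetilde x^Tu\le h'(-u)$, $2x^T\widetilde x\le\|x\|^2+\|\widetilde x\|^2$ and (\ref{mb}). This gives
\begin{align*}
P(u)^TP(\widetilde u)-u^T\widetilde u
&\le(u-mx)^T(\widetilde u-\widetilde m\widetilde x)-u^T\widetilde u+\frac{m\widetilde\delta+\widetilde m\delta}2\\
&\le m\Big(h'(-\widetilde u)+\frac{\widetilde\delta+\widetilde m\|\widetilde x\|^2}2\Big)
+\widetilde m\Big(h'(-u)+\frac{\delta+m\|x\|^2}2\Big)\\
&\le m\,w'(\widetilde u)+\widetilde m\,w'(u)-m\widetilde m\\
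&=w'(u)w'(\widetilde u)-(w'(u)-m)(w'(\widetilde u)-\widetilde m).
\end{align*}
By (\ref{mb}), $|w'(u)-m|\le w'(u)$, and likewise for $\widetilde u$. Thus
\begin{equation}
P(u)^TP(\widetilde u)\le u^T\widetilde u+2w'(u)w'(\widetilde u).\label{pp}
\end{equation}

Now split $P$ into its odd and even parts,
\[
\Psi(u)=\frac{P(u)-P(-u)}2,\qquad N(u)=\frac{P(u)+P(-u)}2.
\]
Averaging (\ref{pp}) over the four pairs $(\pm u,\pm u)$ yields $\|N(u)\|^2\le2w'(u)^2$. Therefore,
\begin{align*}
\Psi(u)^T\Psi(\widetilde u)&=\frac{P(u)^TP(\widetilde u)+P(-u)^TP(-\widetilde u)}2-N(u)^TN(\widetilde u)\\
&\le u^T\widetilde u+4w'(u)w'(\widetilde u).
\end{align*}
Replacing $\widetilde u$ by $-\widetilde u$ gives the matching lower bound. Finally, $\pm\Psi(u)=P(\pm u)-N(u)$. So (\ref{hp}) and $\Omega\subseteq B^n$ imply
\[
w(\Psi(u))\le w'(u)+2\|N(u)\|\le(1+2\sqrt2)\,w'(u)\le4w'(u).
\]
The proof is complete.\qed
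\end{proof}

We use $\Psi$ to compare the distributions of the two width functions. Put
\[
\ell=\EE\,w(G),\qquad\ell'=\EE\,w'(G).
\]
The proof of the next lemma rests on the fact that the $L^2$ norm of a Gaussian mixture depends only on pairwise data. This fact was used for entropic versions of the Kneser--Poulsen conjecture in \cite{AALMZ}.

\begin{lem}\label{sb}
For all $s,\sigma>0$,
\begin{equation}
\Pr\{w(G)\le4s+2\sigma\ell\}\ge\frac14\,e^{-4s^2/\sigma^2}\Pr\{w'(G)\le s\}.\label{tr}
\end{equation}
Moreover, $\ell\le108\,\ell'$.
\end{lem}
\begin{proof}
Let $\theta=1/(1+\sigma^2)$, so that $1-\theta\le\sigma^2$ and $\theta/(1-\theta)=\sigma^{-2}$. Let $\varphi$ be the density of $G$ and $\varphi_y$ the density of $\sqrt\theta\,y+\sqrt{1-\theta}\,G$. A Gaussian integration gives the Mehler kernel
\[
H(y,\widetilde y):=\int\frac{\varphi_y\varphi_{\widetilde y}}{\varphi}
=(1-\theta^2)^{-n/2}\exp\left(\frac{2\theta y^T\widetilde y-\theta^2(\|y\|^2+\|\widetilde y\|^2)}{2(1-\theta^2)}\right).
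\]
Since $\EE\,\varphi_G=\varphi$, we have $\EE\,H(y,G)=1$ for every $y$.

Let $W=\{u:w'(u)\le s\}$ and $\alpha=\Pr\{G\in W\}$. For $u,\widetilde u\in W$, Lemma \ref{iso} shows that $\Psi$ changes each of $u^T\widetilde u$, $\|u\|^2$ and $\|\widetilde u\|^2$ by at most $4s^2$. Hence
\[
H(\Psi(u),\Psi(\widetilde u))\le\exp\left(\frac{4s^2(\theta+\theta^2)}{1-\theta^2}\right)H(u,\widetilde u)=e^{4s^2/\sigma^2}H(u,\widetilde u).
\]
The mixture $f=\int_W\varphi_{\Psi(u)}\,\varphi(u)\,du$ therefore satisfies
\[
\int\frac{f^2}{\varphi}\le e^{4s^2/\sigma^2}\int_W\int_WH(u,\widetilde u)\varphi(u)\varphi(\widetilde u)\,du\,d\widetilde u\le e^{4s^2/\sigma^2}\alpha.
\]
Let $A=\{y:w(y)\le4s+2\sigma\ell\}$. For $u\in W$, we have
\[
w\left(\sqrt\theta\,\Psi(u)+\sqrt{1-\theta}\,G\right)\le4s+\sigma w(G).
\]
By Markov's inequality, $\int_A\varphi_{\Psi(u)}\ge1/2$, and so $\int_Af\ge\alpha/2$. The Cauchy--Schwarz inequality now gives $\alpha^2/4\le\Pr\{G\in A\}\,e^{4s^2/\sigma^2}\alpha$, which is (\ref{tr}).

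For the second claim, Theorem \ref{thm1} shows that $\Omega'$ contains a segment of length one. Hence $\ell'\ge\sqrt{2/\pi}$ and $e^{-4(\ell')^2}\le1/8$. Take $s=2\ell'$ and $\sigma=1/4$ in (\ref{tr}). Since $\Pr\{w'(G)\le2\ell'\}\ge1/2$, we get
\[
\Pr\{w(G)\le8\ell'+\ell/2\}\ge\frac18\,e^{-256(\ell')^2}\ge e^{-260(\ell')^2}.
\]
On the other hand, $w$ is $2$-Lipschitz. By Gaussian concentration, $\Pr\{w(G)\le\ell-t\}\le e^{-t^2/8}$ for all $t\ge0$. Thus $\ell/2-8\ell'\le\sqrt{2080}\,\ell'\le46\ell'$.\qed
\end{proof}

\subsection{From Small Widths to Intrinsic Volumes}
For a compact convex set $A\subset\RR^n$, put $M_0(A)=1$ and
\[
M_j(A)=\EE\,\Vol_j(\Gamma_jA)/\kappa_j,\quad j\ge1.
\]
Then $M_1(A)=\EE\,h_A(G)$, and $M_j(A)=0$ for $j>n$. We use the following classical results.
\begin{itemize}
\item[(a)] (Tsirelson \cite{Ts}) $M_j(A)=j!\,(2\pi)^{-j/2}V_j(A)$ for $j\le n$.
\item[(b)] (Alexandrov--Fenchel, in the form of \cite{Mc}) $M_j(A)^2\ge M_{j-1}(A)M_{j+1}(A)$. In particular, $M_j(A)\le M_1(A)^j$.
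\item[(c)] (Hadwiger \cite{Ha}) $(2\pi)^{-n/2}\int e^{-{\rm dist}(x,A)^2/2}\,dx=\sum_{j=0}^n(2\pi)^{-j/2}V_j(A)$.
\item[(d)] (Ball's functional Santal\'o inequality, see \cite{AKM}) If $g$ is even and convex on $\RR^n$ with $0<\int e^{-g}<\infty$, and $g^*$ is its conjugate, then $\int e^{-g}\int e^{-g^*}\le(2\pi)^n$.
\item[(e)] (Bourgain--Milman, with Kuperberg's constant \cite{Ku}) A convex body $Z=-Z\subset\RR^d$ and its polar satisfy $\Vol(Z)\Vol(Z^\circ)\ge2^{-d}\kappa_d^2$.
\item[(f)] (Gordon \cite{Go}) If $A=-A\subseteq rB^n$, then
\[
\EE\min_{y\in\RR^j,\,\|y\|=1}h_A(\Gamma_j^Ty)\ge\EE\,h_A(G)-r\sqrt j.
\]
\item[(g)] (Rogers--Shephard, see \cite{Sch}) A compact convex set $Z\subset\RR^j$ satisfies $\Vol_j(Z-Z)\le4^j\Vol_j(Z)$.
\end{itemize}

The next lemma recovers $M_k$ from the probabilities of small widths. It is a weak-type variant of Paouris's relation between negative moments of the support function and volumes of projections \cite{Pa}, and its lower bound follows his use of the reverse Santal\'o inequality.

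\begin{lem}\label{iv}
Let $K=-K\subset\RR^n$ be a convex body, let $1\le k\le n$ and put
\[
S_k(K)=\sup_{s>0}s^{-k}\Pr\{h_K(G)\le s\}.
\]
Then $4^{-k-1}\le M_k(K)S_k(K)\le e^k$.
\end{lem}
\begin{proof}
Write $M_j=M_j(K)$. For $t>0$, the conjugate of $g(x)={\rm dist}(x,tK)^2/2$ is $g^*(y)=\|y\|^2/2+t\,h_K(y)$. By (a), (c) and (d),
\[
\EE\,e^{-t\,h_K(G)}\le\Big(\sum_j\frac{t^jM_j}{j!}\Big)^{-1}\le\frac{k!}{t^kM_k}.
\]
Markov's inequality with $t=k/s$ gives $\Pr\{h_K(G)\le s\}\le e^ks^k/M_k$. This is the upper bound.

For the lower bound, let $d=k+1$ and $\varepsilon=M_k/M_{k-1}$. By (b), $M_j\le\varepsilon^{j-k}M_k$ for $0\le j\le d$. Consider the random body $Z=\Gamma_dK+\varepsilon B^d\subset\RR^d$. The projection of $\Gamma_dK$ onto a fixed $j$-dimensional subspace is distributed like $\Gamma_jK$. So the formulas of Steiner and Kubota \cite{Sch} give
\[
\frac{\EE\,\Vol(Z)}{\kappa_d}=\sum_{j=0}^d\binom dj\varepsilon^{d-j}M_j\le2^d\varepsilon M_k.
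\]
For a fixed unit vector $y\in\RR^d$, the value $h_Z(y)$ is distributed like $h_K(G)+\varepsilon$. Integrating in polar coordinates, we obtain
\begin{align*}
\frac{\EE\,\Vol(Z^\circ)}{\kappa_d}&=\EE\,(h_K(G)+\varepsilon)^{-k-1}
=(k+1)\int_0^\infty\frac{\Pr\{h_K(G)\le s\}}{(s+\varepsilon)^{k+2}}\,ds\\
&\le(k+1)S_k(K)\int_0^\infty\frac{s^k}{(s+\varepsilon)^{k+2}}\,ds=\frac{S_k(K)}\varepsilon.
\end{align*}
By the Cauchy--Schwarz inequality and (e), $\EE\,\Vol(Z)\cdot\EE\,\Vol(Z^\circ)\ge2^{-d}\kappa_d^2$. Hence $M_kS_k(K)\ge4^{-d}$.\qed
\end{proof}

\noindent\textit{Proof of Theorem \ref{thm2}.}
Let $K=\Omega-\Omega$ and $K'=\Omega'-\Omega'$. These are symmetric convex bodies in $2B^n$ with support functions $w$ and $w'$. We distinguish two cases.
\begin{itemize}
\item[(i)] Suppose $\ell'\ge4\sqrt k$. By (f), the expected inradius of $\Gamma_kK'$ is at least $\ell'-2\sqrt k\ge\ell'/2$. Jensen's inequality gives $M_k(K')\ge(\ell'/2)^k$. By (b) and Lemma \ref{sb},
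\[
M_k(K)\le\ell^k\le216^kM_k(K').
\]
\item[(ii)] Suppose $\ell'<4\sqrt k$. Then $\ell<432\sqrt k$. Taking $\sigma=s/\sqrt k$ in (\ref{tr}) yields
\[
\Pr\{w(G)\le868s\}\ge\frac14\,e^{-4k}\Pr\{w'(G)\le s\},\quad s>0.
\]
Thus $S_k(K)\ge\frac14(868e^4)^{-k}S_k(K')$. Applying Lemma \ref{iv} to both bodies, we get
\[
M_k(K)\le\frac{e^k}{S_k(K)}\le\frac{4(868e^5)^k}{S_k(K')}\le16\,(3472e^5)^kM_k(K').
\]
\end{itemize}
In both cases $M_k(K)\le10^{7k}M_k(K')$. Now $\Omega\subseteq K$, and (g) applied to $\Gamma_k\Omega'$ gives $M_k(K')\le4^kM_k(\Omega')$. Therefore $M_k(\Omega)\le10^{8k}M_k(\Omega')$, and the theorem follows from (a). For $k=1$, Lemma \ref{sb} directly gives $V_1(\Omega')/V_1(\Omega)=\ell'/\ell\ge1/108$.\qed

\section{Conclusion}
We have determined how much of the monotonicity of Beck's relaxation carries over to the Chebyshev center problem. A contraction of the centers cannot reduce $v({\rm CC})$ when $p\le n$ or $n=1$. In all other cases the worst ratio is exactly $1/4$, although the gap of the relaxation is unbounded. Lagrange multipliers also give a comparison of all intrinsic volumes, with a loss $c^k$ that is independent of $n$, $p$ and the radii.

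Two constants remain undetermined. The first is the best $c$ in Theorem \ref{thm2}. We do not know whether it equals $1/2$, even for the mean width. The second is the worst ratio for the Chebyshev radius of congruent disks in the plane, where Example \ref{ex} uses two different radii.

\end{document}
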